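# One Clean Sheet for Every Budget: The Price of Universal Milestone Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A milestone audit runs an agent from prepared states. If every run fails, it certifies that a campaign of $B$ attempts succeeds with probability at most $\epsilon$. For tasks with checkpoints, the best division of runs among milestones is known to depend on $(B,\epsilon)$. We ask what it costs to serve all pairs $(B,\epsilon)$ with one audit. The answer is a factor $\rho$ whose logarithm is the Shannon capacity of a channel determined by the segment lengths. This factor is exact as milestone probabilities become small, even against adaptive evaluators. With no restriction on budget or risk, it is correct to within an absolute constant. We give $\rho$ and the unique optimal limiting allocation in closed form. Over tasks with $s$ segments, the supremum of $\rho$ is $\sum_{j\le s}(j-1)^{j-1}/j^j\le1+(\log s)/e$. If the checkpoints are also unknown, the factor is $k/2$ for an even number $k$ of milestones. If the risk level is known and only the budget is not, the worst-case loss of a fixed allocation has order $(\log k)^{1/3}+\log\min\{k,1+\log(1/\epsilon)\}$.

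## 1 Introduction

A dangerous-capability evaluation is run once and then read by many people. One reader worries about an attacker who can afford a hundred attempts, another about one who can afford a million. In the milestone method of Phuong et al. (2024), both may have to rely on the same *clean sheet*, a record in which the agent failed every run at every milestone.

Yanambaka Venkata et al. (2026), cited below as [CS], determined the asymptotic size of the clean sheet that one such reader needs. Checkpoints cut the task into segments. A small budget makes every segment an obstacle, while a large budget leaves only the longest ones. [CS] show that an optimal audit has to spread its runs evenly over the remaining obstacles and give a vanishing share to the rest.

Different readers therefore want incompatible audits. Consider a segment of three milestones followed by a segment of one. Testing all four equally is optimal for small budgets, but costs a third more than necessary for large ones. Testing only the first three is optimal for large budgets, and loses an unbounded factor for small ones. We will see that the best compromise has proportions $256:256:256:81$ and costs $10.5\%$ extra.

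We ask for the price of such a compromise in general, and give three results. First, finitely many inequalities, one for each segment length, control the risk at every budget. This gives a single finite certificate for a whole risk curve (Section 3). Second, its overhead is the exponential of a channel capacity, and no evaluator does better in the limit. The overhead is below $25\%$ with one checkpoint, and below a factor of two with up to fifteen segments (Section 4). Third, fixing the risk level changes the worst-case growth of the price from a logarithm to the cube root of a logarithm (Section 5). Examples are in Section 6, and the appendices contain the proofs.

The tools include stochastic comparisons of geometric sums and an optimization that Ryabko (1979) solved in universal source coding. What is new is the reduction of simultaneous certification to that coding problem, the bounds at all budgets, and the law at fixed risk.

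## 2 Model

### 2.1 Chains and targets

We use the model of [CS]. A *reset rule* cuts $k$ ordered milestones into consecutive segments of lengths $\ell_1,\dots,\ell_s$. Each attempt at milestone $i$ succeeds independently with probability $p_i$. Success advances the agent by one milestone, and failure sends it to the start of the current segment. Let $V_B(p)$ be the probability of finishing within $B$ attempts. It also bounds the risk of adaptive agents that follow these transitions with conditional success probabilities capped by $p$ [CS, Lemma 2.2].

Write $\beta_j$ for the product of the $p_i$ in segment $j$. For a set $A$ of segments, $E_A$ is the set of their milestones and $K_A=|E_A|$. A *phase* is a set $A_\ell=\{j:\ell_j\ge\ell\}$, where $\ell$ is one of the segment lengths.

A *target* $\theta$ consists of a reset rule, a budget $B\ge k$ and a risk level $\epsilon\in(0,1)$. Put $u_i=-\log(1-p_i)$ and $F_B(u)=V_B(p)$. For $w$ in the probability simplex $\Delta_k$, define
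$$I_w(\theta)=\inf\{w^\top u:u\in[0,\infty)^k,\ F_B(u)\ge\epsilon\},\qquad \mathcal I^*(\theta)=\max_wI_w(\theta).$$
The *diagonal threshold* $t=t(\theta)$ solves $F_B(t\mathbf 1)=\epsilon$.

### 2.2 Audits that serve several targets

An evaluator chooses milestones adaptively and receives a fresh $\mathrm{Bernoulli}(p_i)$ response for each choice. Fix $\alpha\in(0,1)$ and put $c_\alpha=\log(1/\alpha)$. The evaluator is *valid* for a set $\Theta$ of targets if two conditions hold. It certifies almost surely when $p=0$. It certifies with probability at most $\alpha$ whenever $V_B(p)>\epsilon$ for some target in $\Theta$.

Its cost is $\mathbb E_0N$, the expected number of responses at $p=0$. Its *weights* are $\mathbb E_0N_i/\mathbb E_0N$, where $N_i$ counts the responses at milestone $i$. Let $N^*(\Theta)$ be the infimum of the cost over valid evaluators.

A clean sheet of $N$ responses in proportions $w$ has p-value $\exp(-NI_w(\theta))$ against the hypothesis that $\theta$ is violated. We therefore define the *price* of $\Theta$ as
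$$P(\Theta)=\inf_{w\in\Delta_k}\ \sup_{\theta\in\Theta}\ \frac{\mathcal I^*(\theta)}{I_w(\theta)}.$$
It is the factor by which a shared audit must be enlarged so that every reader gets as much evidence as from an audit designed for that reader alone.

### 2.3 Known facts

We use the following results of [CS].

**(F1)** $V_B(p)$ is nondecreasing in $B$ and $p$. The threshold $t$ is unique, $\mathcal I^*$ is attained, and $\mathcal I^*\le t$. The set $\{F_B\ge\epsilon\}$ is the closure of $\{F_B>\epsilon\}$. (Lemmas 2.2 and 2.4.)

**(F2)** For any set $A$ of $a\ge1$ segments, $V_B(p)\le\binom{B-k+a}{a}\prod_{E_A}p_i$. Consequently
$$\mathcal I^*\ge r_A:=\Bigl(\epsilon\Big/\tbinom{B-k+a}{a}\Bigr)^{1/K_A}.$$
(Theorem 3.1.)

**(F3)** An evaluator valid for $\theta$, with finite cost and weights $w$, satisfies $\mathbb E_0N\cdot I_w(\theta)\ge c_\alpha$. In particular $N^*(\theta)\ge c_\alpha/t$. (Lemma 4.1.)

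**(F4)** Fix a rule and a set $A$ of $a\ge1$ segments. Let $B\to\infty$ and let all $p_i>0$ tend to zero, with $B\beta_j\to0$ on $A$ and $B\beta_j\to\infty$ off $A$. Then $V_B(p)\sim(B^a/a!)\prod_{E_A}p_i$. If moreover the $p_i$ are equal and $\epsilon=V_B(p)$, then $\mathcal I^*\sim t$ and $N^*\sim c_\alpha/t$. (Lemma 4.3 and Theorem 4.6.)

## 3 Finite certification of every budget

In [CS], phases describe limiting regimes. Our first theorem shows that together they control every finite budget, including budgets at which several segments cross over.

**Theorem 3.1 (Phases control the risk curve).** *Fix a reset rule, let $x\in(0,1)$, and put $t=-\log(1-x)$. Then $V_B(p)\le V_B(x\mathbf 1)$ for every $B$ under either of the following conditions.*

*(i) For every phase $A$, the geometric mean of $p_i$ over $E_A$ is at most $x\sqrt{1-x}$.*

*(ii) $t\ge\log16$, and for every phase $A$ the arithmetic mean of $u_i$ over $E_A$ is at most $t/32$.*

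The conclusion is stochastic domination of the completion time, so it also covers independent random budgets. For (i), we bound each segment's wasted attempts by a geometric variable and compare the sums through their compound Poisson representations. For (ii), we show that a segment with small average $u_i$ wastes more attempts than a homogeneous segment of twice its length (Appendix A).

Now let $\mathcal R$ be a nonempty family of reset rules on the same milestones. It has one member when the checkpoints are known. Let $\mathcal E$ collect the sets $E_A$ over all phases of all rules in $\mathcal R$, and define
$$\phi_E(w)=|E|\Bigl(\prod_{i\in E}w_i\Bigr)^{1/|E|},\qquad \phi(w)=\min_{E\in\mathcal E}\phi_E(w),\qquad \frac1\rho=\max_{w\in\Delta_k}\phi(w).$$
The maximizer $w^\circ$ is unique. Indeed, the coordinatewise geometric mean of two distinct maximizers has total mass below one, so normalizing it would increase $\phi$.

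Since $-\log\phi_E(w)=\mathrm{KL}(\mathrm{Unif}_E\,\|\,w)$, we have
$$\log\rho=\min_w\max_{E\in\mathcal E}\mathrm{KL}(\mathrm{Unif}_E\,\|\,w).$$
By the redundancy–capacity theorem (Kemperman, 1974), this is the capacity of the channel that takes a phase as input and outputs a uniformly random milestone of that phase.

**Proposition 3.2 (Closed form).** *Suppose $\mathcal E$ is a chain $E^{(1)}\subset\dots\subset E^{(m)}$ with sizes $K_1<\dots<K_m=k$, as it is for a single rule. Put $E^{(0)}=\emptyset$, $K_0=0$ and $0^0=1$, and let*
$$\nu_v=\Bigl(K_{v-1}^{K_{v-1}}\big/K_v^{K_v}\Bigr)^{1/(K_v-K_{v-1})}.$$
*Then $\rho=\sum_v(K_v-K_{v-1})\nu_v$, and $w^\circ_i=\nu_v/\rho$ on $E^{(v)}\setminus E^{(v-1)}$. Moreover $\rho w_i^\circ\ge1/(eK_v)$ throughout $E^{(v)}$.*

Thus one lists the milestones from the longest segment to the shortest and tests them in roughly harmonic proportions, averaged over segments of equal length.

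**Theorem 3.3 (Universal certificate).** *Consider targets whose rules lie in $\mathcal R$.*

*(i) Every target and every $w$ satisfy $I_w\ge te^{-t}\phi(w)$. In particular $I_{w^\circ}\ge te^{-t}/\rho$.*

*(ii) If $\mathcal R$ is a single rule, every target satisfies $I_{w^\circ}\ge t/(87\rho)$.*

*(iii) Let $\tau>0$. Draw $\lceil\rho c_\alpha e^\tau/\tau\rceil$ milestones independently from $w^\circ$, query each draw once, and certify if all responses are zero. This evaluator is valid for the set of all targets with $t\ge\tau$.*

By (iii) and (F3), any set of targets with $\tau=\inf_\Theta t$ satisfies
$$N^*(\Theta)\le\rho e^{\tau}\sup_{\theta\in\Theta}N^*(\theta)+1.$$
The number of targets does not appear. Part (ii) also improves what [CS] prove for one target. Their general bound is $t/k\le\mathcal I^*\le t$, and by Corollary 4.2 the factor $k$ can be replaced by $O(1+\log s)$.

## 4 The sharp price and the necessary allocation

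Let $\Theta_{\le\tau}$ be the set of targets with rules in $\mathcal R$ and $t\le\tau$. Let $\Theta_\tau$ be the subset with $t=\tau$. To certify $\Theta_\tau$ is to certify that at no budget is the agent more dangerous than a homogeneous agent with success probability $1-e^{-\tau}$.

**Theorem 4.1 (Sharp price).** *Fix $\mathcal R$ and $\alpha$.*

*(a) For every $\tau>0$,*
$$\rho\le P(\Theta_{\le\tau})\le\rho e^\tau.$$
*For a single rule, the price of the set of all pairs $(B,\epsilon)$ lies between $\rho$ and $87\rho$.*

*(b) As $\tau\to0$,*
$$N^*(\Theta_\tau)\sim\rho\,c_\alpha/\tau.$$
*The same holds for a subset of at most $|\mathcal E|$ targets, each of which alone has cost asymptotic to $c_\alpha/\tau$.*

*(c) If evaluators valid for $\Theta_\tau$ have cost asymptotic to $\rho c_\alpha/\tau$, their weights tend to $w^\circ$.*

The lower bound places one target deep inside each phase (Appendix B). The factor $\rho$ is not a multiple-testing correction, since certifying a conjunction needs none (Berger, 1982). It comes entirely from the conflict between allocations.

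**Corollary 4.2 (Unknown budgets and unknown checkpoints).**

*(a) The supremum of $\rho$ over single rules with $s$ segments is*
$$\rho_s=\sum_{j=1}^s\frac{(j-1)^{j-1}}{j^j},\qquad \frac{\log s}{e}\le\rho_s\le1+\frac{\log s}{e}.$$

*(b) If $k$ is even and $\mathcal R$ contains every reset rule, then $\rho=k/2$ and $w^\circ$ is uniform.*

For example, $\rho_2=5/4$ and $\rho_{15}<2$. An auditor loses little by not knowing the attacker's budget, and can lose a factor linear in $k$ by not knowing where progress is saved.

## 5 A known risk level

Suppose $\epsilon$ is prescribed and a benchmark must fix its proportions for use at any budget. Let $P_k(\epsilon)$ be the largest price of the set of all budgets at risk level $\epsilon$, over single rules with at most $k$ milestones.

**Theorem 5.1 (Cube-root law).** *For $k\ge2$ and $0<\epsilon\le1/2$,*
$$P_k(\epsilon)\asymp(\log k)^{1/3}+\log\min\{k,\ 1+\log(1/\epsilon)\},$$
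*with absolute implied constants.*

The two terms come from different phases. Those with fewer than $\log(1/\epsilon)$ segments are served together by Proposition 3.2, which gives the second term. A larger phase, with $a$ segments of length at least $\ell$, matters only through the time $ax^{-\ell}$ that it consumes. On a logarithmic scale these times are lines in $\log(1/x)$, with integer slopes and with intercepts in $[0,\log k]$. Their upper envelope can be approximated by $O((\log k)^{1/3})$ of the lines. A parabolic choice of intercepts shows that this many can be needed (Appendix C).

**Remark 5.2 (Scope).** Theorem 5.1 concerns fixed proportions. An auditor who knows $\epsilon$, $\alpha$ and the number of responses can instead tune the audit to the largest certifiable budget. No such tuning avoids Theorem 4.1(b), which holds for all valid evaluators.

## 6 Numerical examples

The table evaluates Proposition 3.2. The last column is $1/\phi(\mathbf 1/k)=k/K_1$, the limiting loss from testing all milestones equally.

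| Segment lengths | Price $\rho$ | Equal testing |
|---|---|---|
| $(3,1)$ | 1.105 | 1.333 |
| $(3,2)$ | 1.186 | 1.667 |
| $(4,3,2,1)$ | 1.334 | 2.5 |
| one of length 2, eighteen of length 1 | 1.697 | 10 |

For a finite example, take segments $(3,1)$, $\alpha=1/40$ and $\tau=0.02$. By (F3), certifying any one point of the risk curve $\Theta_\tau$ costs more than 184 responses. Theorem 3.3(iii) certifies the entire curve with 209.

## 7 Related work, limitations and conclusion

**Milestone audits and test plans.** The model and the theory for one target are due to [CS]. Their Proposition 3.3 shows that a given clean sheet may validly be read at all pairs $(B,\epsilon)$. It does not say how to design that sheet or how much efficiency is lost. Bishop and Povyakalo (2022) optimize failure-free component tests for a system reliability claim. Our price is a standardized maximin design criterion in the sense of Dette (1997).

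**Universal coding.** The weights $(j-1)^{j-1}/j^j$ and the value $\log\rho_s$ are Ryabko's (1979) solution to the problem of coding a source whose letter probabilities are known only to be ordered. Proposition 3.2 is the same calculation with letters grouped into blocks.

**Runs and stochastic orders.** The waiting-time identity in Lemma A.1 is standard for success runs (Feller, 1968, Ch. XIII). Lemma A.2 belongs to the comparison theory for exponential and geometric sums (Boland et al., 1994; Bon and Păltănea, 1999; Mao et al., 2010). Both are proved below for completeness, and neither is claimed as new.

**Limitations.** As in [CS], costs are measured at $p=0$, and conclusions about deployment require audit probabilities to cap deployment probabilities. The exact constant is obtained only as $t\to0$. The constant 87 and the constants in Theorem 5.1 are not optimized, and the chains that exhibit the cube root are very long.

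**Conclusion.** Different budgets demand different audits, but one audit serves them all at a small and computable cost. That cost is set by the nested structure of the phases, which is lost when the checkpoints are unknown.

## Impact Statement

These results allow one evaluation to support claims about attackers with very different resources. Every such claim remains conditional on the chain model and on the caps described in Section 2.1.

## References

Berger, R. L. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24:295–300, 1982.

Bishop, P. and Povyakalo, A. Optimising the reliability that can be claimed for a software-based system based on failure-free tests of its components. *SAFECOMP*, LNCS 13414:365–378, 2022.

Boland, P. J., El-Neweihi, E., and Proschan, F. Schur properties of convolutions of exponential and geometric random variables. *J. Multivariate Anal.*, 48:157–167, 1994.

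Bon, J.-L. and Păltănea, E. Ordering properties of convolutions of exponential random variables. *Lifetime Data Anal.*, 5:185–192, 1999.

Dette, H. Designing experiments with respect to "standardized" optimality criteria. *J. R. Stat. Soc. B*, 59:97–110, 1997.

Feller, W. *An Introduction to Probability Theory and Its Applications*, vol. I. Wiley, third edition, 1968.

Kemperman, J. H. B. On the Shannon capacity of an arbitrary channel. *Indag. Math.*, 77:101–115, 1974.

Mao, T., Hu, T., and Zhao, P. Ordering convolutions of heterogeneous exponential and geometric distributions revisited. *Probab. Engrg. Inform. Sci.*, 24:329–348, 2010.

Phuong, M., et al. Evaluating frontier models for dangerous capabilities. arXiv:2403.13793, 2024.

Ryabko, B. Ya. Coding of a source with unknown but ordered probabilities. *Problems Inform. Transmission*, 15(2):134–138, 1979.

[CS] Yanambaka Venkata, R., McBride, D., Sequeira, T., and Al Amin, M. Clean sheets and checkpoints: Evidence complexity for certifying sequential agent risk. arXiv:2610.39124, 2026.

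## Appendix A. Proofs for Section 3

Write $\preceq$ for the usual stochastic order. All sums of random variables have independent terms. For $\gamma\in(0,1]$, let $G(\gamma)$ be geometric on $\{0,1,\dots\}$, with $\mathbb P(G(\gamma)\ge i)=(1-\gamma)^i$ and mean $1/\gamma-1$.

A *cycle* is a pass through a segment that ends at a failure or at completion. Let $X_j$ be the total length of the failed cycles in segment $j$. Then
$$V_B(p)=\mathbb P\Bigl(\sum_jX_j\le B-k\Bigr).$$
Let $Y_\ell$ denote this variable for a segment of length $\ell$ whose probabilities all equal $x\in(0,1)$. Put $t=-\log(1-x)$ and $\sigma=x\sqrt{1-x}$. Note that
$$\sigma=2e^{-t}\sinh(t/2)\ge te^{-t}.\tag{1}$$

### A.1 Comparison lemmas

**Lemma A.1.** *If $\beta_j>0$, then $X_j\succeq G(\beta_j)$. Also*
$$Y_\ell\preceq\ell\,G(x^\ell),\qquad Y_\ell\preceq G((1-x)x^\ell),\qquad Y_\ell\preceq G(\sigma^\ell).$$

*Proof.* The number of failed cycles has the law of $G(\beta_j)$, and each has length between $1$ and $\ell_j$. This gives the first two comparisons.

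For $i\ge1$, the event $Y_\ell=i$ says that the segment is unfinished after $i-1$ attempts, attempt $i$ fails, and the next $\ell$ attempts succeed. The first of these conditions holds whenever $Y_\ell\ge i$. Hence
$$\mathbb P(Y_\ell=i)\ge(1-x)x^\ell\,\mathbb P(Y_\ell\ge i),$$
which is also true at $i=0$. This gives the third comparison. The fourth follows because $\sigma^\ell\le(1-x)x^\ell$ for $\ell\ge2$, while $Y_1$ has the law of $G(x)$. ∎

**Lemma A.2.** *Let $\gamma_j\in(0,1]$ satisfy $\prod_{j\in A}\gamma_j\le\sigma^{K_A}$ for every phase $A$. Then $\sum_jG(\gamma_j)\succeq\sum_jG(\sigma^{\ell_j})$.*

*Proof.* Put $y_j=-\log\gamma_j$ and $y_j'=-\ell_j\log\sigma$. For $\xi\ge0$, the set $A=\{j:y_j'>\xi\}$ is a phase or is empty. Therefore
$$\sum_j(y_j-\xi)_+\ge\sum_{j\in A}(y_j-\xi)\ge\sum_j(y_j'-\xi)_+.\tag{2}$$
Expanding the logarithm of its generating function shows that $G(e^{-y})$ is compound Poisson, with jumps of size $i\ge1$ at rate $(1-e^{-y})^i/i$. Differentiating in $y$ shows that jumps of size at least $i$ have total rate
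$$H_i(y)=\int_0^y(1-e^{-\xi})^{i-1}\,d\xi.$$
This function is convex, nondecreasing and zero at $0$, so it is a nonnegative mixture of the functions $(y-\xi)_+$. By (2), $\sum_jH_i(y_j)\ge\sum_jH_i(y_j')$ for all $i\ge1$.

Add jumps of size zero to $\sum_jG(\sigma^{\ell_j})$ until the two total rates agree. The two sums then have equally distributed Poisson numbers of jumps, and their jump laws are stochastically ordered. ∎

**Lemma A.3 (Doubling).** *Let $t\ge\log16$. If segment $j$ has length $\ell$, positive probabilities, and average $u_i$ at most $t/16$, then $X_j\succeq Y_{2\ell}$.*

*Proof.* Let $b=\lceil\ell/2\rceil$ and $\eta=e^{-t/8}$. The last $b$ milestones of the segment have average $u_i$ at most $t/8$. By concavity of $\log(1-e^{-u})$, the product $\beta$ of their probabilities is at most $(1-\eta)^b$.

The number of failures at these milestones has the law of $G(\beta)$, and each ends a cycle of length at least $\ell/2$. Thus $X_j\succeq2\ell\lfloor G(\beta)/4\rfloor$. The variable $\lfloor G(\beta)/4\rfloor$ is geometric with ratio
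$$(1-\beta)^4\ge\bigl(1-(1-\eta)^b\bigr)^4\ge1-(1-\eta^4)^b.$$
For the second inequality, fill a $b\times4$ array with independent $\mathrm{Bernoulli}(\eta)$ entries. If some row consists of ones, then every column contains a one.

Since $t\ge\log16$, we have $\eta^4=e^{-t/2}\ge4e^{-t}$, and so $1-\eta^4\le x^4$. The ratio is therefore at least $1-x^{4b}\ge1-x^{2\ell}$. By Lemma A.1, $X_j\succeq2\ell\,G(x^{2\ell})\succeq Y_{2\ell}$. ∎

### A.2 The risk curve and the certificate

*Proof of Theorem 3.1.* If some $p_i=0$, the risk is zero, so assume $p>0$. Under (i), Lemmas A.1 and A.2 give
$$\sum_jX_j\succeq\sum_jG(\beta_j)\succeq\sum_jG(\sigma^{\ell_j})\succeq\sum_jY_{\ell_j}.$$

Under (ii), let $J$ be the set of segments with average $u_i$ at most $t/16$. Markov's inequality gives $2\sum_{j\in A\cap J}\ell_j\ge\sum_{j\in A}\ell_j$ for every phase $A$. For $i\ge0$, the function $j\mapsto(1-i/\ell_j)_+$ is nonnegative and nondecreasing in $\ell_j$. It is thus a nonnegative combination of indicators of phases, and
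$$\sum_{j\in J}(2\ell_j-i)_+\ge2\sum_{j\in J}(\ell_j-i)_+\ge\sum_j(\ell_j-i)_+.\tag{3}$$

Splitting a homogeneous segment at the first visit to each state gives $Y_\ell=D_1+\dots+D_\ell$. Here $D_h$ is a sum of $G(x)$ independent copies of $h+Y_{h-1}$, with $Y_0=0$, because each failure at position $h$ costs one attempt and a new climb. Hence $D_1\preceq D_2\preceq\cdots$.

Expand $\sum_{j\in J}Y_{2\ell_j}$ and $\sum_jY_{\ell_j}$ in this way. By (3), for every $i$ the first sum has at least as many terms of index greater than $i$ as the second. Matching terms in decreasing order of index, and using Lemma A.3, we obtain
$$\sum_jX_j\succeq\sum_{j\in J}Y_{2\ell_j}\succeq\sum_jY_{\ell_j}.\qquad∎$$

*Proof of Proposition 3.2.* By homogeneity, $\rho$ is the minimum of $\sum_in_i$ over $n>0$ subject to
$$\sum_{i\in E^{(v)}}\log n_i\ge-K_v\log K_v\qquad(1\le v\le m).$$
Let $n^\circ_i=\nu_v$ on the $v$-th block. This vector meets every constraint with equality.

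The number $\log\nu_v$ is the average of $-\log(eK)$ over $K\in[K_{v-1},K_v]$. So $\nu_v$ decreases in $v$, and $\nu_v\ge1/(eK_v)$. Put $\nu_{m+1}=0$. For any feasible $n$,
$$\sum_i(n_i-n_i^\circ)\ge\sum_in_i^\circ\log\frac{n_i}{n_i^\circ}=\sum_v(\nu_v-\nu_{v+1})\sum_{i\in E^{(v)}}\log\frac{n_i}{n_i^\circ}\ge0.$$
Hence $n^\circ=\rho w^\circ$, and the claims follow. ∎

*Proof of Theorem 3.3.* Suppose $V_B(p)>V_B(x\mathbf 1)$ for some budget and some rule in $\mathcal R$. By Theorem 3.1(i), the geometric mean of $p$ exceeds $\sigma$ on some $E\in\mathcal E$. The inequality of arithmetic and geometric means and (1) give
$$w^\top p\ge\phi_E(w)\Bigl(\prod_Ep_i\Bigr)^{1/|E|}\ge\phi(w)\,te^{-t}.\tag{4}$$
Since $u\ge p$, part (i) follows by taking the closure as in (F1).

For (ii) with $t\le\log16$, use (i). For larger $t$, Theorem 3.1(ii) shows that any $u$ with $F_B(u)>\epsilon$ has average greater than $t/32$ on some $E^{(v)}$. Proposition 3.2 then gives $\rho\,w^{\circ\top}u\ge t/(32e)\ge t/87$.

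For (iii), take $x=1-e^{-\tau}$. A parameter violating a target with $t\ge\tau$ has $V_B(p)>\epsilon\ge V_B(x\mathbf 1)$. By (4), $w^{\circ\top}p\ge\tau e^{-\tau}/\rho$. The $N$ responses are therefore all zero with probability $(1-w^{\circ\top}p)^N\le\alpha$. ∎

## Appendix B. Proofs for Section 4

*Proof of Theorem 4.1.* All upper bounds follow from Theorem 3.3 and $\mathcal I^*\le t$.

For each $E\in\mathcal E$, choose a rule and a phase $A_\ell$ with milestone set $E$. For small $\tau$, put $x=1-e^{-\tau}$. Let $\theta_{E,\tau}\in\Theta_\tau$ have this rule, budget $B=\lceil x^{1/2-\ell}\rceil$ and risk level $\epsilon=V_B(x\mathbf 1)$. As $\tau\to0$, $Bx^{\ell_j}$ tends to zero on $A_\ell$ and to infinity elsewhere. By (F4), this target has $\mathcal I^*\sim\tau$ and $N^*\sim c_\alpha/\tau$.

We perturb the diagonal as in the proof of [CS, Theorem 4.7]. For fixed $z\in(0,\infty)^k$, (F4) gives $F_B(\tau z)/\epsilon\to\prod_Ez_i$. Hence, if $w_\tau\to w$ along a sequence $\tau\to0$,
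$$\limsup\frac{I_{w_\tau}(\theta_{E,\tau})}{\tau}\le\inf\Bigl\{w^\top z:z>0,\ \prod_Ez_i>1\Bigr\}=\phi_E(w).\tag{5}$$
To approach the infimum, take $z_i\propto1/w_i$ on $E$ and $z_i\to0$ elsewhere. If some $w_i$ with $i\in E$ is zero, send that coordinate to infinity and all others to zero.

For constant $w_\tau=w$, inequality (5) shows that $w$ loses a factor at least $1/\phi(w)\ge\rho$. This proves (a).

Now take evaluators of finite cost that are valid for all the targets $\theta_{E,\tau}$. Along any subsequence on which their weights converge to some $w$, (F3) and (5) give
$$\liminf\frac{\tau\,\mathbb E_0N}{c_\alpha}\ge\frac1{\phi(w)}\ge\rho.$$
The last inequality is strict unless $w=w^\circ$. Compactness of $\Delta_k$ gives (b) and (c). ∎

*Proof of Corollary 4.2.* (a) Proposition 3.2 can be written as
$$\rho=1+\sum_{v\ge2}f(K_{v-1}/K_v),\qquad f(z)=(1-z)z^{z/(1-z)}.$$
The function $f$ is decreasing, since $(\log f)'=(\log z)/(1-z)^2$.

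Order the segments by decreasing length, and refine $\mathcal E$ to the chain whose $j$-th set contains the milestones of the first $j$ segments. Adding sets cannot decrease $\rho$. The refined chain has $K_{j-1}/K_j\ge(j-1)/j$, so $\rho\le\rho_s$. The lengths $L,L-1,\dots,L-s+1$ approach equality as $L\to\infty$.

For $j\ge2$, the term $(j-1)^{j-1}/j^j$ is the geometric mean of $1/(eK)$ over $[j-1,j]$. It lies between $1/(ej)$ and $\int_{j-1}^jdK/(eK)$. Summing gives the bounds on $\rho_s$.

(b) Every $E\in\mathcal E$ has at least two elements, so $\phi(\mathbf 1/k)\ge2/k$. Each pair $\{2i-1,2i\}$ lies in $\mathcal E$, by making it the only segment longer than one. For any $w$, one of these pairs $E$ has $\phi_E(w)\le\sum_Ew_i\le2/k$. ∎

## Appendix C. Proofs for Section 5

Put $\Lambda=\log(1/\epsilon)$, and let $\delta$ be the budget minus the number of milestones. We repeatedly use
$$\tbinom{\delta+a}{a}\le\bigl(e(1+\delta/a)\bigr)^a.\tag{6}$$

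### C.1 The upper bound

Let $a_\ell=|A_\ell|$. Call the phase $A_\ell$ *small* if $a_\ell<\Lambda$, and *large* otherwise. For a target with threshold $t$, put $x=1-e^{-t}$ and $\sigma=x\sqrt{1-x}$.

**Lemma C.1.** *If $\epsilon\le1/2$, then some small phase has $r_{A_\ell}\ge\sigma/16$, or some large phase has $\delta\le a_\ell(16/\sigma)^\ell$.*

*Proof.* Suppose neither holds. Number the segments by decreasing length. Let $g_\ell$ be the geometric mean of $j/(\delta+j)$ over the segments $j$ of length exactly $\ell$. This ratio is nondecreasing in $j$, and its product over $j\le a$ is $\binom{\delta+a}{a}^{-1}$. Using (6),
$$g_\ell\ge\frac1{\delta+1},\qquad g_\ell\ge\frac1{e(1+\delta/a_\ell)}.$$

For segments in no small phase, put $\gamma_j=\sigma^{\ell_j}$. For segments in a small phase, put $\gamma_j=\min\{1,16^{\ell_j}g_{\ell_j}\}$, with one exception: if a small phase exists, put $\gamma_1=\min\{1,\epsilon16^{\ell_1}g_{\ell_1}\}$.

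Every small phase $A$ has $\prod_A\gamma_j\le(16r_A)^{K_A}\le\sigma^{K_A}$. The bound $\prod_A\gamma_j\le\sigma^{K_A}$ then holds for large phases as well. By Lemmas A.1 and A.2,
$$\epsilon=V_B(x\mathbf 1)\ge\mathbb P\Bigl(\sum_jG(\gamma_j)\le\delta\Bigr).\tag{7}$$

A nonexceptional term of length $\ell$ has mean at most $e16^{-\ell}\delta/a_\ell$. In a small phase this follows from the second bound on $g_\ell$. Otherwise it follows from $\delta>a_\ell(16/\sigma)^\ell$. There are at most $a_\ell$ terms of length $\ell$, so the nonexceptional terms have total mean at most $e\delta/15$. Their sum is at most $\delta/2$ with probability at least $1-2e/15>0.63$. This includes $\delta=0$, where the sum vanishes.

If there is no small phase, this contradicts (7). Otherwise $\gamma_1\ge\min\{1,16\epsilon/(\delta+1)\}$, and concavity on $[0,1/2]$ gives
$$\mathbb P(G(\gamma_1)\le\delta/2)\ge1-e^{-8\epsilon}\ge1.96\,\epsilon.$$
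Then (7) gives $\epsilon\ge0.63\cdot1.96\,\epsilon$, again a contradiction. ∎

**Lemma C.2 (Few lines suffice).** *Let $R\ge1$ be an integer, let $\mathcal D$ be a finite nonempty set of positive integers, and let $h_\ell\in[0,R^3]$ for $\ell\in\mathcal D$. There is $\mathcal L\subseteq\mathcal D$ with $|\mathcal L|\le4R+1$ such that, for all $y\ge0$,*
$$\max_{\ell\in\mathcal D}(h_\ell+\ell y)\le\max_{\ell\in\mathcal L}\bigl(h_\ell+\ell(y+3)\bigr).$$

*Proof.* Let $\ell(y)$ be the largest maximizer on the left. For $y<y'$, write $\ell=\ell(y)$, $\ell'=\ell(y')$ and $d=\ell'-\ell$. Optimality at the two points gives
$$yd\le h_\ell-h_{\ell'}\le y'd.\tag{8}$$
So $\ell(y)$ is nondecreasing and $h_{\ell(y)}$ is nonincreasing. The four functions
$$\min\{R,\ell(y)\},\qquad\min\{R,\lfloor R^2/\ell(y)\rfloor\},\qquad\lfloor h_{\ell(y)}/R^2\rfloor,\qquad\min\{R,\lfloor\sqrt y\rfloor\}$$
are monotone with values in $\{0,\dots,R\}$. They cut $[0,\infty)$ into at most $4R+1$ intervals on which all four are constant. Let $\mathcal L$ contain the largest value of $\ell(\cdot)$ on each interval.

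Fix $y$, and let $\ell'=\ell(y')$ be the value chosen on its interval. We may assume $d\ge1$, so that $y<y'$. Constancy of the first function forces $\ell\ge R$. Constancy of the second then gives $R^2/\ell-R^2/\ell'<1$, so $d<\ell'^2/R^2$. The third function and (8) give $yd<R^2$. Multiplying these two bounds yields $d\sqrt y<\ell'$.

Also $y<R^2$, so the fourth function gives $y'-y\le2\sqrt y+1$. Hence $(y'-y)d\le3\ell'$. By (8),
$$h_\ell+\ell y\le h_{\ell'}+\ell'y+(y'-y)d\le h_{\ell'}+\ell'(y+3).\qquad∎$$

*Proof of the upper bound in Theorem 5.1.* It suffices to treat a rule with exactly $k\ge2$ milestones. Apply Lemma C.2 to the lengths of the large phases, with $h_\ell=\log a_\ell$ and $R=\lceil(\log k)^{1/3}\rceil$. Take $\mathcal L=\emptyset$ if there is no large phase. The set $\mathcal L$ does not depend on $B$.

Suppose the second alternative of Lemma C.1 holds. Lemma C.2 at $y=\log(16/\sigma)$ gives $\ell\in\mathcal L$ with $\delta\le a_\ell(16e^3/\sigma)^\ell$. For $A=A_\ell$ and $a=a_\ell\ge\Lambda$, inequality (6) yields
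$$r_A^{-K_A}\le(2e^2)^a(16e^3/\sigma)^{a\ell}\le(32e^5/\sigma)^{K_A}.$$
So at every budget, some phase $A$ that is small or indexed by $\mathcal L$ satisfies
$$r_A\ge\sigma/(32e^5).\tag{9}$$

*Budgets with $t\le1$.* Regard the largest small phase, if there is one, as a rule of its own, and take its vector $n^\circ=\rho w^\circ$. Add the uniform probability vector on $E_{A_\ell}$ for each $\ell\in\mathcal L$, and call the result $n$. By Corollary 4.2(a), its total mass is at most
$$4R+2+e^{-1}\log\min\{k,1+\Lambda\}.$$
The phase in (9) has $\phi_{E_A}(n)\ge1$. If $F_B(u)\ge\epsilon$, then (F2) gives $\prod_{E_A}u_i\ge r_A^{K_A}$. By the inequality of means, (9) and (1),
$$n^\top u\ge r_A\ge\mathcal I^*/(32e^6).$$

*Budgets with $t>1$.* There are finitely many of these, because $F_B(\mathbf 1)\to1$. From $1-ke^{-t}\le x^k\le\epsilon\le1/2$ we get $t\le\log(2k)$. By Theorem 3.3(ii) and Corollary 4.2(a),
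$$\frac1{87(1+\log k)}\le\mathcal I^*\le\log(2k).$$
Group these budgets by the dyadic interval containing $\mathcal I^*$. There are $O(\log\log(3k))$ groups.

For each group, add to $n$ an optimal allocation $w'$ for its largest budget $B'$. Every $B$ in the group has $F_B\le F_{B'}$, so
$$I_{w'}(B)\ge\mathcal I^*(B')\ge\mathcal I^*(B)/2.$$

The final vector satisfies $n^\top u\ge\mathcal I^*(B)/(32e^6)$ on $\{F_B\ge\epsilon\}$ for every $B$. Normalizing it bounds the price by $32e^6\sum_in_i$, which has the stated order. ∎

### C.2 The lower bound

**Lemma C.3.** *Split the milestones into classes $1,\dots,m$. Suppose that for each $v$ there are a budget $B_v$ and a point $u$ with $F_{B_v}(u)\ge\epsilon$ and*
$$u_i\le C\,2^{-|v-v'|}\,\mathcal I^*(B_v)\quad\text{on each class }v'.$$
*Then the price of these budgets is at least $m/(3C)$.*

*Proof.* If $w$ gives mass $W_{v'}$ to class $v'$, then
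$$\sum_v\frac{I_w(B_v)}{\mathcal I^*(B_v)}\le C\sum_{v'}W_{v'}\sum_v2^{-|v-v'|}\le3C.$$
One of the $m$ ratios is therefore at most $3C/m$. ∎

Both constructions below use probabilities that are constant within segments and at most $1/2$. For such probabilities $u_i\le2p_i$, and Lemma A.1 gives
$$X_j\preceq G(\beta_j/2),\qquad\mathbb EX_j\le2/\beta_j.\tag{10}$$

**Lemma C.4.** *For $m\ge1$, some rule with at most $2m^2\lceil\Lambda\rceil4^{m^3}$ milestones has price at least $m/96$ at risk level $\epsilon\le1/2$.*

*Proof.* Class $v$ consists of $s_v=\lceil\Lambda\rceil4^{m(m^2-v^2)}$ segments of length $m+v$. Fix $v$, put $q=16^{-mv}$, and choose $B_v$ so that $\delta=s_vq^{-(m+v)}$. Substitution gives
$$s_{v'}q^{-(m+v')}=\delta\,4^{-m(v-v')^2}.$$

Give class $v'$ the probability $4q\,2^{-|v-v'|}\le1/4$. Since $m+v'\le2m$, inequality (10) bounds the expected waste in that class by $2\delta\,4^{-(m+v')}$. The total is at most $\delta/6$, so the risk is at least $5/6>\epsilon$.

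Let $A$ be class $v$ alone. By (6) and $s_v\ge\Lambda$,
$$r_A^{-(m+v)}\le e^2(1+\delta/s_v)\le2e^2q^{-(m+v)}\le(4/q)^{m+v}.$$
Thus $\mathcal I^*(B_v)\ge q/4$ by (F2), and Lemma C.3 applies with $C=32$. ∎

**Lemma C.5.** *If $m$ exceeds an absolute constant and $\Lambda\ge16^m$, some rule with at most $4^m$ milestones has price at least $m/2400$ at risk level $\epsilon$.*

*Proof.* Class $v$ consists of $4^{m-v}$ segments of length $v$. Fix $v$, and put $A=A_v$, $a=|A|$, $K=K_A$ and $M=8\cdot4^m2^{m^2}$.

As a function of $\delta$, the level $r_A$ is decreasing and of order $\delta^{-a/K}$. Since $a(v-1)<K$, there is a least $\delta$ with $\delta r_A^{v-1}\ge M$. Use it to define $B_v$, and write $q=r_A$. Then
$$\delta\ge M\ge a,\qquad M\le\delta q^{v-1}\le M+1,\qquad q\le\epsilon^{1/K}\le e^{-4^m}.$$

Give class $v'$ the probability $400q\,2^{-|v-v'|}$. For large $m$ this is at most $1/2$, and every $j\in A$ satisfies
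$$\delta\beta_j\le\delta(400q)^v\le400^m(M+1)e^{-4^m}\le1.$$

By (10), each segment outside $A$ has expected waste at most $2\cdot2^{m^2}\delta/M$. These segments together waste at most $\delta/4$ in expectation, and hence at most $\delta/2$ with probability at least $1/2$. For $j\in A$, (10) gives
$$\mathbb P\Bigl(X_j\le\frac\delta{2a}\Bigr)\ge1-e^{-\beta_j\delta/(4a)}\ge\frac{\beta_j\delta}{8a}.$$

Next, $\prod_A\beta_j=(400q)^K2^{-Z}$, where
$$Z=\sum_{d=1}^{m-v}d(v+d)4^{m-v-d}\le v4^{m-v}\sum_{d\ge1}d(d+1)4^{-d}\le2K.$$
By (6), $q^K\ge\epsilon(2e\delta/a)^{-a}$. The risk is therefore at least
$$\frac12\Bigl(\frac\delta{8a}\Bigr)^a(100q)^K\ge\frac\epsilon2\Bigl(\frac{100}{16e}\Bigr)^a>\epsilon.$$
Since $\mathcal I^*(B_v)\ge q$ by (F2), Lemma C.3 applies with $C=800$. ∎

*Proof of the lower bound in Theorem 5.1.* Every price is at least one, which covers bounded values of either term. Lemma C.5 with $m=\lfloor\log_{16}\min\{k,\Lambda\}\rfloor$ gives
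$$P_k(\epsilon)\gtrsim\log\min\{k,1+\Lambda\}.$$
If $\Lambda>\sqrt k$, this already implies $P_k(\epsilon)\gtrsim(\log k)^{1/3}$. If $\Lambda\le\sqrt k$, Lemma C.4 applies with $m$ of order $(\log k)^{1/3}$ and gives the same bound. The larger of the two terms is at least half their sum. ∎
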